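# Long-Horizon Limits: What Exact Conformal Symplecticity Preserves When the Conformal Factor Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal symplectic neural flows such as CoSynFlow scale the symplectic form by exactly $\lambda=e^{\gamma t}$ at prediction time $t$. For fixed $\lambda>0$, the Eliashberg–Gromov theorem shows that this constraint on Jacobians survives uniform approximation. At long horizons, however, $\lambda$ tends to zero and that theorem no longer applies. We ask which maps $f$ the models can approach in this regime. The expected identity $f^*\omega=0$ is neither necessary nor sufficient. Instead, the components of a smooth limit Poisson commute, and their flows satisfy a global closing condition. For maps that collapse a convex domain onto a half-dimensional box with simply connected fibres, these two conditions are also sufficient, however the box is embedded. Near a generic point of any smooth map, the best approximation error has exact order $1$, $e^{\gamma t/2}$ or $e^{\gamma t}$, and the Jacobian decides which.

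## 1 Introduction

A structure-preserving model is built to exclude predictions that the underlying physics cannot produce. For linearly damped Hamiltonian dynamics, the structure is the identity $\phi_t^*\omega=e^{\gamma t}\omega$ with $\gamma<0$ [2]. The CoSynFlow architecture of Xu and Yaguchi [1] satisfies it for all parameters. They also show that it stays exact under any number of compositions, which is how they predict over long horizons.

This identity constrains derivatives, whereas prediction errors are measured on states. At a fixed horizon, the Eliashberg–Gromov theorem connects the two: a smooth uniform limit of maps with factor $\lambda>0$ again has factor $\lambda$ [7, 8]. As the horizon or the dissipation grows, the factor tends to zero, and it is no longer clear what the identity excludes.

This limit raises three questions. First, the equations $D\Phi^\top J\,D\Phi=\lambda J$ and $D\Phi\,J\,D\Phi^\top=\lambda J$ are equivalent for $\lambda>0$ but not for $\lambda=0$, so either could survive. Second, every model is invertible while a limit collapses phase space, and invertibility may or may not leave a trace. Third, a map that can be approached may still need a very long horizon.

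We answer these questions for the whole model class, with no restriction on depth or width. Our contributions are the following.

- **Rigidity of the input geometry.** Every limit satisfies $Df\,J\,Df^\top=0$ wherever it is differentiable. Smooth limits also satisfy a global condition, univalence, so being a limit is not a local property.

- **Three sharp rates.** Near a generic point of a smooth map, the best error is of order $1$, $\sqrt\lambda$ or $\lambda$. The equation $Df^\top J\,Df=0$, which is the formal limit of the identity monitored in [1], can fail at distance of order $\sqrt\lambda$ from the models.

- **A global classification.** Among collapses onto a half-dimensional box, the two necessary conditions characterize the limits. The symplectic geometry of the image affects only the rate.

## 2 Related Work

**Approximation by Structure-Preserving Networks.** Turaev's theorem [6] underlies the universality of SympNets and Symplectic Neural Flows [3, 4]. CoSynFlow and CSympNet-ID extend it to conformal symplectic targets [1, 5]. These results fix the factor or a finite time interval. We study the closure of the model class as the factor degenerates.

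**Uniform Rigidity of Poisson Brackets.** Cardin and Viterbo, Entov and Polterovich, Humilière, and Buhovsky showed that bracket relations pass to uniform limits [9–12]. They assume convergence on the whole manifold, with compact supports or control at infinity. We borrow their idea of comparing commutators of flows, and we localize with a cutoff as in [13]. Theorem 1(i) adapts that method to convergence on an open set only. Univalence is Palais's condition for globalizing an infinitesimal group action [17]. We have not seen it used as an obstruction to uniform approximation.

**Limits of Lagrangian Submanifolds.** Laudenbach and Sikorav proved that a smooth embedding of a closed manifold in $\mathbb R^{2d}$ is Lagrangian if it is a uniform limit of Lagrangian embeddings [14]. Nakamura observed that closedness is needed, by lifting Legendrian approximations to the symplectization [15, Remark 3.5]. Lemma 6 uses the same lifting idea, with control of a full-dimensional neighbourhood. Its qualitative consequence, Lemma 7, is an auxiliary step for which we claim no priority. Arnaud and Fejoz study the isotropy of invariant submanifolds of one conformal symplectic map [16]. In our setting the map varies with the horizon.

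## 3 Preliminaries and Problem Setting

### 3.1 Conformal Symplectic Maps

On $\mathbb R^{2d}$ write $z=(q,p)$, $\theta=p\cdot dq$, $\omega=-d\theta$ and $J=\left(\begin{smallmatrix}0&I_d\\-I_d&0\end{smallmatrix}\right)$. We use $X_H=J\nabla H$ and $\{F,G\}=\nabla F^\top J\nabla G$. A map $\Phi$ has *factor* $\lambda$ if $\Phi^*\omega=\lambda\omega$. Let $\mathcal C_\lambda$ be the set of smooth diffeomorphisms of $\mathbb R^{2d}$ with factor $\lambda$.

A CoSynFlow map is a composition of blocks $C_\kappa\circ P_A\circ Q_B\circ P_A\circ C_\kappa$, where

$$P_A(q,p)=(q,p-\nabla A(q)),\qquad Q_B(q,p)=(q+\nabla B(p),p),\qquad C_\kappa(q,p)=(q,\kappa p).$$

The potentials are networks, and the scalings multiply to $\lambda=e^{\gamma t}\in(0,1)$.

### 3.2 Long-Horizon Limits

Throughout, $U\subset\mathbb R^{2d}$ is open and convex, and a *body* is a compact convex set with nonempty interior. For a continuous map $f:U\to\mathbb R^{2d}$ and a body $K\subset U$, define

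$$\Delta_\lambda(f;K)=\inf_{\Phi\in\mathcal C_\lambda}\ \sup_{z\in K}|\Phi(z)-f(z)|.$$

We call $f$ a *long-horizon limit* if $\liminf_{\lambda\to0}\Delta_\lambda(f;K)=0$ for every body $K\subset U$. The next lemma identifies $\Delta_\lambda$ with the best error of the architecture.

**Lemma 1 (Realization).** *The value of $\Delta_\lambda(f;K)$ is unchanged if $\Phi$ ranges over CoSynFlow maps with factor $\lambda$, of any depth and width. It is also unchanged if $\Phi$ ranges over smooth embeddings of neighbourhoods of $K$ with factor $\lambda$.*

Constants $c,C>0$ never depend on $\lambda$. The symbol $\asymp$ denotes two-sided bounds with such constants for all small $\lambda$.

### 3.3 Brackets and Univalence

Set

$$\mathcal L_f=Df^\top J\,Df,\qquad \mathcal P_f=Df\,J\,Df^\top .$$

The matrix $\mathcal L_f$ represents $f^*\omega$ and uses the symplectic form of the output space. The matrix $\mathcal P_f$ has entries $\{f_i,f_j\}$ and uses that of the input space.

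Let $f$ be smooth and let $a_1,\dots,a_n\in\mathbb R^{2d}$. An *$f$-path* follows the Hamiltonian flows of $a_1\cdot f,\dots,a_n\cdot f$ in succession, each for unit time, without leaving $U$. We call $f$ *univalent* if every $f$-path with $\sum_k a_k=0$ ends where it started.

## 4 Methodology: Loops and Twists

### 4.1 A Loop Test

If $\Phi\in\mathcal C_\lambda$, then $\Phi/\sqrt\lambda$ is a global symplectic chart in which the components of $\Phi$ are linear. Their flows are therefore translations, and suitable sequences of them compose to the identity. The following lemma transfers such relations to functions that are close on $K$ only.

**Lemma 2 (Loop test).** *Let $G_1,\dots,G_n\in C^\infty(\mathbb R^{2d})$ have complete flows whose successive time-one maps compose to the identity. Let $F_1,\dots,F_n$ be smooth near a body $K$. Suppose that their successive unit-time flows keep a closed ball $B$ of radius $r$ inside $\operatorname{int}K$ and finally move it off itself. Then*

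$$\sum_{k=1}^n\sup_K|F_k-G_k|\ge \pi r^2/2 .$$

### 4.2 A Fast Twist

Let $d=2$ and $I=\frac12(q_2^2+p_2^2)$. Consider the diffeomorphism

$$\hat q_1=q_1,\qquad \hat p_1=\lambda p_1+I,\qquad \hat q_2+i\hat p_2=\sqrt\lambda\,e^{iq_1/\lambda}(q_2+ip_2).\tag{1}$$

It has factor $\lambda$, because

$$d\hat q_1\wedge d\hat p_1=\lambda\,dq_1\wedge dp_1+dq_1\wedge dI,\qquad d\hat q_2\wedge d\hat p_2=\lambda\,dq_2\wedge dp_2-dq_1\wedge dI .$$

On bounded sets it converges at rate $\sqrt\lambda$ to a map $f$ with $f^*\omega=dq_1\wedge dI\neq0$. The fast rotation of a small disc cancels an area of order one. Our upper bounds of order $\sqrt\lambda$ all use this mechanism.

## 5 Theoretical Guarantees

Theorem 1 gives the obstructions, Theorem 2 the local rates, and Theorem 3 the global converse. The appendix contains complete proofs.

**Theorem 1 (Rigidity).** *Let $f:U\to\mathbb R^{2d}$ be a long-horizon limit.*

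*(i) At every point where $f$ is differentiable, $\mathcal P_f=0$, and hence $\operatorname{rank}Df\le d$.*

*(ii) If $f$ is smooth, then it is univalent.*

*Proof sketch.* For (ii), apply Lemma 2 to $a_k\cdot f$ and $a_k\cdot\Phi$. For (i), rescale so that $f$ is nearly linear, and test the commutator of a linear and a quadratic function of the output.

A point is *regular* for a smooth map $f$ if the ranks of $Df$, $\mathcal L_f$ and $\mathcal P_f$ are constant near it. Regular points form an open dense set, since rank is lower semicontinuous.

**Theorem 2 (Three rates).** *Let $z_0$ be a regular point of a smooth map $f$. For every sufficiently small closed ball $B$ centred at $z_0$,*

$$\Delta_\lambda(f;B)\asymp\begin{cases}1&\text{if }\mathcal P_f(z_0)\ne0,\\[2pt] \sqrt\lambda&\text{if }\mathcal P_f(z_0)=0\text{ and }\operatorname{im}Df(z_0)\text{ is not Lagrangian},\\[2pt] \lambda&\text{if }\mathcal P_f(z_0)=0\text{ and }\operatorname{im}Df(z_0)\text{ is Lagrangian}.\end{cases}$$

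**Corollary 1 (Linear maps).** *For a linear map $M$, these rates hold on every ball. In particular, $M$ is a long-horizon limit if and only if $MJM^\top=0$.*

*Proof sketch.* The lower bounds come from the loop test, non-squeezing and volume, respectively. If $\mathcal P_f=0$, Darboux charts split $f$ into three kinds of linear factors. These are approximated by (1), by $C_\lambda$ and by a dilation.

For the global result, a *collapse* is a map $f=g\circ\mu$ with the following properties. The map $\mu$ is a smooth submersion of $U$ onto an open box $N\subset\mathbb R^d$, possibly unbounded, and its fibres are connected and simply connected. The map $g:N\to\mathbb R^{2d}$ is a smooth injective immersion. The limit $(q-p/\gamma,0)$ of the damped free particle is a collapse.

We call $g$ *polarizable* if it is transverse to a smooth field of Lagrangian planes along it. Every graph $x\mapsto(x,\beta(x))$ is polarizable.

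**Theorem 3 (Classification of collapses).** *For a collapse $f=g\circ\mu$, the following are equivalent.*

*(a) $f$ is a long-horizon limit.*

*(b) $\mathcal P_f=0$ and $f$ is univalent.*

*(c) There is $\nu:U\to\mathbb R^d$ such that $(\mu,\nu)$ is a symplectic embedding.*

*In that case $\Delta_\lambda(f;K)\to0$ for every body $K\subset U$, with the following rates for small $\lambda$.*

1. *If $\mathcal L_f=0$ on $U$, then $\Delta_\lambda(f;K)\asymp\lambda$.*
2. *If $\mathcal L_f\not\equiv0$ on $K$, then $\Delta_\lambda(f;K)\ge c\sqrt\lambda$.*
3. *If $g$ is affine, or if $d=2$ and $g$ is polarizable, then $\Delta_\lambda(f;K)\le C\sqrt\lambda$.*

Condition (c) does not involve $g$, so the symplectic form of the output space has no influence on whether a collapse is a limit. The next corollary shows that univalence cannot be dropped from (b).

**Corollary 2 (A nonlocal threshold).** *Let $d=2$, and identify $q$ and $p$ with $q_1+iq_2$ and $p_1+ip_2$. The map*

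$$f(q,p)=(q\,e^{-\bar p},\,0)\tag{2}$$

*satisfies $\mathcal L_f=\mathcal P_f=0$. It is a long-horizon limit on the slab $\{|p_2|<a\}$ if and only if $a\le\pi$.*

*Proof sketch.* If $\mathcal P_f=0$, the fibres are Lagrangian and $\mu$ extends to a symplectic immersion $(\mu,\nu)$. Univalence says exactly that this immersion is injective. After scaling $\nu$ by $\lambda$, it remains to embed a thin neighbourhood of the zero section near $g$. Twists in thin slabs cancel $g^*\omega$ one coordinate at a time. For (2) one can take $\nu=e^p$.

## 6 Examples

The results concern best approximation, so we illustrate them with exact examples.

### 6.1 The Two Bracket Conditions

The table lists maps with $d=2$, with outputs ordered as $(\hat q_1,\hat p_1;\hat q_2,\hat p_2)$. The last column is the order of the best error on a large ball as $t\to\infty$.

| Map | $\mathcal L_f=0$ | $\mathcal P_f=0$ | Best error |
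|---|---|---|---|
| $(q_1,0;\,q_2,0)$ | yes | yes | $e^{\gamma t}$ |
| $(0,0;\,0,0)$ | yes | yes | $e^{\gamma t/2}$ |
| $(q_1,q_2;\,0,0)$ | no | yes | $e^{\gamma t/2}$ |
| $(q_1,0;\,p_1,0)$ | yes | no | $1$ |
| $(q_1,p_1;\,0,0)$ | no | no | $1$ |
| The map (2) | yes | yes | $1$ |

A model can thus retain both initial positions, even by storing one as a momentum. It cannot retain a position together with its own momentum.

The obstruction in the last row needs both symplecticity and injectivity. The map (2) is the limit of the immersions $(qe^{-\bar p},\lambda e^p)$, which have factor $\lambda$. It is also the limit of the embeddings $(qe^{-\bar p},\frac\lambda2e^{2p_1}+i\lambda p_2)$, which have the correct Jacobian determinant $\lambda^2$.

### 6.2 When Isotropy Returns

**A repeated window.** Suppose that the iterates of one map $\Phi\in\mathcal C_\lambda$, with $\lambda<1$, converge to a smooth map $f$. Then $\Phi\circ f=f$, so $f^*\omega=\lambda f^*\omega$ and $f^*\omega=0$. Smooth limits of the anchors in the window protocol of [1] are therefore isotropic. This comes from repeating one map, and (1) shows that the exact factor alone does not imply it.

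**Bounded derivatives.** Let $f$ be smooth, and let $\Sigma\subset K$ be a flat disc with $\int_\Sigma f^*\omega\ne0$. For $\Phi\in\mathcal C_\lambda$ put $e=\Phi-f$ and $\delta=\sup_K|e|$. Stokes' theorem gives

$$\Big|\int_\Sigma(\lambda\omega-f^*\omega)\Big|=\Big|\oint_{\partial\Sigma}(e_p\cdot d\Phi_q-e_q\cdot df_p)\Big|\le C\delta\,(1+\operatorname{Lip}_K\Phi).$$

For small $\lambda$ and $\delta$, a nonisotropic target therefore forces $\operatorname{Lip}_K\Phi\ge c/\delta$. The twist (1) attains this order.

## 7 Conclusion

At long horizons, exact conformal symplecticity restricts which functions of the initial state a model can retain. They must Poisson commute, and their flows must be univalent. For collapses these conditions are complete. The geometry of the output affects the rate of approach, with $e^{\gamma t/2}$ as the threshold for nonisotropic images.

Two points remain open. The global upper bound $C\sqrt\lambda$ is proved only in the cases listed in Theorem 3, although Theorem 2 gives it near regular points in every dimension. The classification also leaves out singular maps and fibres with nontrivial topology. The limit of (1) shows that both occur.

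## Appendix A: Proofs

### A.1 Results Used

**(R1)** If the time-one map of a compactly supported Hamiltonian $R_s$ on $\mathbb R^{2d}$ moves a ball of radius $r$ off itself, then $\int_0^1(\max R_s-\min R_s)\,ds\ge\pi r^2$ [18]. Reparametrizing time extends this to finite concatenations.

**(R2)** If a ball of radius $r$ embeds symplectically in $\{q_1^2+p_1^2<R^2\}$, then $r\le R$ [8].

**(R3)** A symplectic embedding of a neighbourhood of a body $K$ agrees on $K$ with a symplectomorphism of $\mathbb R^{2d}$ [19, Appendix A]. Every symplectomorphism is a uniform limit on $K$ of compositions of smooth shears $P_A$ and $Q_B$ [3, 6].

**(R4)** Independent Poisson commuting functions are locally among the position coordinates of a symplectic chart. A $k$-dimensional submanifold on which $\omega$ has constant rank $2m$ is locally, in a symplectic chart, the coordinate subspace of $q_1,p_1,\dots,q_m,p_m,q_{m+1},\dots,q_{k-m}$ [20, §§21.1–21.2].

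**(R5)** Suppose that two symplectic forms agree at every point of a submanifold. Then one is the pullback of the other by a diffeomorphism between neighbourhoods that fixes the submanifold pointwise [21].

**(R6)** Every smooth embedding of a closed $d$-dimensional box in $\mathbb C^d$ is a uniform limit of totally real embeddings, meaning embeddings whose complex $d\times d$ Jacobian is invertible. This is a case of Gromov's theorem on directed embeddings [22, §2.4.5; 23, §19.4]. Its homotopy hypothesis holds because a box is contractible.

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\Phi$ be an embedding of a neighbourhood of $K$ with factor $\lambda$. By (R3), $\Phi=C_\lambda\circ S$ on $K$ for a global symplectomorphism $S$. This proves the second statement.

Next approximate $S$ on $K$ by a composition $S'$ of $L$ shears. A block with one potential equal to zero is a single shear between two scalings. Conjugation by a scaling permutes the shears of each type. Hence $L$ such blocks, with $\kappa=\lambda^{1/(2L)}$, can be chosen to compose to $C_\lambda\circ S'$. The network potentials are $C^1$-dense on compact sets, as in [1, Appendix A], so CoSynFlow maps approximate $\Phi$ on $K$. Conversely, smoothing the potentials of a CoSynFlow map gives elements of $\mathcal C_\lambda$ that converge to it on $K$. ∎

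**Proof of Lemma 2.** Let $F_s$ and $G_s$, for $s\in[0,n]$, be the concatenated Hamiltonians. Let $g^s$ be the flow of $G_s$, so that $g^n=\mathrm{id}$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $\operatorname{int}K$ and equal to $1$ near the set swept out by $B$.

Let $h^s$ be the flow of the compactly supported Hamiltonian

$$R_s=\big(\chi\,(F_s-G_s)\big)\circ g^s .$$

Then $g^s\circ h^s$ is generated by $G_s+\chi(F_s-G_s)$, which equals $F_s$ near the swept set. Thus $h^n=g^n\circ h^n$ agrees on $B$ with the flow of $F_s$ and moves $B$ off itself. Since $\max R_s-\min R_s\le2\sup_K|F_s-G_s|$, the claim follows from (R1). ∎

### A.3 Proof of Theorem 1

*Univalence.* Suppose that an $f$-path with $\sum a_k=0$ is not closed. Choose a body $K\subset U$ containing it in its interior. The flows of $F_k=a_k\cdot f$ keep a small ball about the initial point, of radius $r$, inside $\operatorname{int}K$ and move it off itself.

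For $\Phi\in\mathcal C_\lambda$ put $G_k=a_k\cdot\Phi$. In the chart $\Phi/\sqrt\lambda$, the time-one map of $G_k$ is translation by $\sqrt\lambda\,Ja_k$. These translations compose to the identity. Lemma 2 gives

$$\Delta_\lambda(f;K)\ge\frac{\pi r^2}{2\sum_k|a_k|}\qquad\text{for every }\lambda,$$

which proves (ii).

*A commutator.* Let $x,y$ be linear forms with $\{x,y\}=\sigma$. The time-one map of $\varepsilon y$ is $z\mapsto z+\varepsilon X_y$, and it raises $x$ by $\varepsilon\sigma$. The time-one map of $x^2/2$ is $z\mapsto z+x(z)X_x$, and it preserves $x$. The successive flows of

$$\varepsilon y,\qquad \tfrac12x^2,\qquad-\varepsilon y,\qquad-\tfrac12x^2\tag{3}$$

therefore compose to translation by $\varepsilon\sigma X_x$. This is the time-one map of $\varepsilon\sigma x$.

*Linear maps.* Let $MJM^\top\ne0$, and let $B_1$ be the closed unit ball. Choose linear forms $\ell_1,\ell_2$ such that $x=\ell_1\circ M$ and $y=\ell_2\circ M$ satisfy $\{x,y\}=1$. Let $F_1,\dots,F_4$ be the functions (3), and let $F_5=0$. Fix $\varepsilon>0$ small and then $r>0$ small. These flows then keep the ball of radius $r$ about $0$ inside $\operatorname{int}B_1$ and move it off itself.

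Let $\Phi\in\mathcal C_\lambda$ satisfy $|\Phi-M|\le\delta\le1$ on $B_1$. The functions $\tilde x=\ell_1\circ\Phi$ and $\tilde y=\ell_2\circ\Phi$ are linear in the chart $\Phi/\sqrt\lambda$, and their bracket is $\lambda\{\ell_1,\ell_2\}$. Let $G_1,\dots,G_4$ be the functions (3) formed from $\tilde x,\tilde y$, and put $G_5=-\varepsilon\lambda\{\ell_1,\ell_2\}\tilde x$. These five flows compose to the identity, so Lemma 2 gives $\pi r^2/2\le C(\delta+\lambda)$. Hence $\Delta_\lambda(M;B_1)\ge c$ for small $\lambda$.

*Rescaling.* Suppose that $M=Df(z_0)$ exists and $MJM^\top\neq0$. Put $f_\rho(z)=(f(z_0+\rho z)-f(z_0))/\rho$. For small $\rho$ we have $|f_\rho-M|\le c/2$ on $B_1$. The same rescaling preserves $\mathcal C_\lambda$, so

$$\Delta_\lambda(f;z_0+\rho B_1)=\rho\,\Delta_\lambda(f_\rho;B_1)\ge c\rho/2\tag{4}$$

for small $\lambda$. This proves (i). ∎

### A.4 Proof of Theorem 2 and Corollary 1

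**Lemma 3 (Lower bounds).** *Let $f$ be smooth, with constant rank $k\le d$ near $z_0\in\operatorname{int}K$. Then $\Delta_\lambda(f;K)\ge c\lambda$. If $\operatorname{im}Df(z_0)$ is not Lagrangian, then $\Delta_\lambda(f;K)\ge c\sqrt\lambda$.*

**Proof.** The map $f$ sends a small closed ball $B$ about $z_0$, of radius $r$, into a $k$-dimensional submanifold $\Sigma$. Let $\Phi\in\mathcal C_\lambda$ and $\delta=\sup_B|\Phi-f|$. We may assume that $\delta$ is below a fixed small constant.

The set $\Phi(B)$ has volume $\lambda^d\operatorname{vol}B$. It lies in the $\delta$-neighbourhood of $f(B)$, whose volume is at most $C\delta^{2d-k}\le C\delta^d$. Hence $\delta\ge c\lambda$.

If $\Sigma$ is not Lagrangian at $f(z_0)$, it is not coisotropic there, because $k\le d$. Some two functions vanishing on $\Sigma$ then have nonzero bracket at $f(z_0)$. Near that point their common zero set is a symplectic submanifold of codimension two. By (R4), it is $\{q_1=p_1=0\}$ in a symplectic chart. For small $r$ and $\delta$, this chart carries $\Phi(B)$ into a cylinder of radius $C\delta$. Since $\Phi(B)$ is symplectomorphic to a ball of radius $r\sqrt\lambda$, (R2) gives $r\sqrt\lambda\le C\delta$. ∎

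**Proof of Theorem 2.** If $\mathcal P_f(z_0)\ne0$, the lower bound is (4), and $\Phi(z)=\sqrt\lambda z$ gives the upper bound.

Otherwise $\mathcal P_f=0$ near $z_0$, by regularity. The rank $k$ of $f$ is then at most $d$, and Lemma 3 gives both lower bounds.

Near $z_0$, the map $f$ is a submersion onto a submanifold on which $\omega$ has constant rank $2m$. Put this submanifold in the form (R4). The $k$ remaining components of $f$ are independent. They commute because $\mathcal P_{\varphi\circ f}=D\varphi\,\mathcal P_f\,D\varphi^\top$ for any chart $\varphi$. By (R4), they are position coordinates of a symplectic chart centred at $z_0$. After permuting the degrees of freedom, $f$ is the product of

- $m$ copies of $(q_1,p_1;q_2,p_2)\mapsto(q_1,q_2;0,0)$,
- $k-2m$ copies of $(q,p)\mapsto(q,0)$ on $\mathbb R^2$,
- $d-k$ copies of the zero map on $\mathbb R^2$.

For the first type, precompose (1) with the area-preserving embedding $(q_2,p_2)\mapsto\sqrt{2(2+q_2)}\,e^{ip_2}$ of $(-1,1)^2$, and subtract $2$ from $\hat p_1$. The error is $O(\sqrt\lambda)$. For the second type use $(q,\lambda p)$, with error $O(\lambda)$. For the third use $\sqrt\lambda\,(q,p)$, with error $O(\sqrt\lambda)$.

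For small $B$ and $\lambda$, the product of these maps stays in the target chart. It therefore defines an embedding of a neighbourhood of $B$ with factor $\lambda$. Lemma 1 gives $\Delta_\lambda(f;B)\le C\sqrt\lambda$. If the image is Lagrangian, only the second type occurs, and the bound is $C\lambda$. ∎

**Proof of Corollary 1.** Every point is regular for $M$. Rescaling as in (4) gives $\Delta_\lambda(M;z_0+\rho B_1)=\rho\,\Delta_\lambda(M;B_1)$ for all $z_0$ and $\rho>0$. ∎

### A.5 Proof of Theorem 3 and Corollary 2

Lemma 4 treats the input side, and Lemmas 5–7 treat the output side.

**Lemma 4 (Conjugate coordinates).** *Let $f=g\circ\mu$ be a collapse with $\mathcal P_f=0$. There is a smooth $\nu$ such that $\psi=(\mu,\nu)$ is a symplectic immersion. Any such $\psi$ is injective if and only if $f$ is univalent.*

**Proof.** Since $Dg$ is injective, the components of $\mu$ commute. The fibres are therefore Lagrangian, and the fields $X_{\mu_j}$ form a basis of their tangent spaces. In particular, $\theta$ is closed on each fibre.

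Cover $N$ by open sets $N_i$ with smooth sections $\sigma_i$. For $z\in\mu^{-1}(N_i)$, let $S_i(z)$ be the integral of $\theta$ from $\sigma_i(\mu(z))$ to $z$ inside the fibre. This is well defined because the fibre is connected and simply connected. It is smooth because finitely many submersion charts extend any such path to a smooth family of paths in nearby fibres.

Take a subordinate partition of unity $\rho_i$ and put $S=\sum_i(\rho_i\circ\mu)S_i$. The form $\theta-dS$ vanishes on the fibres, so it equals $\nu\cdot d\mu$ for a smooth $\nu$. Thus $\omega=\sum_j d\mu_j\wedge d\nu_j$.

Along an $f$-path in the fibre over $x$, the map $\mu$ is constant and $\nu$ changes by $-Dg(x)^\top\sum_k a_k$. If $\psi$ is injective, $f$ is therefore univalent.

Conversely, suppose that $f$ is univalent and $\psi(z)=\psi(z')$, and put $x=\mu(z)$. The fields $X_{a\cdot f}$ with $a\in\operatorname{im}Dg(x)$ span the tangent spaces of the connected fibre over $x$. Hence an $f$-path with all $a_k\in\operatorname{im}Dg(x)$ joins $z$ to $z'$. The sum $\sum a_k$ lies in $\operatorname{im}Dg(x)\cap\ker Dg(x)^\top=\{0\}$. Univalence gives $z=z'$. ∎

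From now on $(x,y)$ denotes a point of $\mathbb R^d\times\mathbb R^d$, with $\omega=\sum dx_j\wedge dy_j$. We identify a one-form $\beta$ with its coefficient vector.

**Lemma 5 (Graph form).** *Let $g$ be a polarizable embedding of a neighbourhood of a closed box $D$, and let $g^*\omega=-d\beta$. There is a symplectic embedding $W$ of a neighbourhood of the graph of $\beta|_D$ such that $W(x,\beta(x))=g(x)$.*

**Proof.** The transverse Lagrangian field has a unique frame $n_j$ with $\omega(\partial_ig,n_j)=\delta_{ij}$. Set

$$W_0(x,\beta(x)+y)=g(x)+\sum_jy_jn_j(x).$$

This is an embedding near the graph. At $y=0$, both $\omega$ and $W_0^*\omega$ equal $\sum dx_j\wedge dy_j-d\beta$ in these coordinates. Apply (R5). ∎

**Lemma 6 (Coils).** *Let $d\ge2$, and let $b$ be smooth on a closed box $D$. There are $c,C>0$ such that, for every integer $n\ge1$, some symplectic embedding $E_n$ of $D\times\{|y|\le cn^{-2}\}$ into $D\times\mathbb R^d$ satisfies*

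$$|E_n(x,y)-(x,b(x)e_1)|\le C/n .$$

*Moreover, $E_n$ preserves $x'=(x_2,\dots,x_d)$. For fixed $x'$, the $(x_1,y_1)$-components of $E_n(x,0)$ form an immersed curve.*

**Proof.**

*One coil.* In the $(s,\eta)$-plane write $(s-\frac12)+i\eta=\sqrt{2I}\,e^{-i\vartheta}$. Then $\eta\,ds=I\,d\vartheta+dv$, where $v=\frac12(s-\frac12)\eta$. Let $\chi$ be smooth and nondecreasing, equal to $0$ for $I\le\frac1{32}$ and to $1$ for $I\ge\frac1{18}$. These values correspond to the radii $\frac14$ and $\frac13$. Define

$$\tau(I,\vartheta)=(I,\vartheta+2\pi n\chi(I)),\qquad A(I)=2\pi n\int_0^Iu\chi'(u)\,du,\qquad m=A(\infty).$$

The diffeomorphism $\tau$ is the identity off the annulus between these radii. We have $\pi n/16\le m\le\pi n/9$ and

$$\tau^*(\eta\,ds)-\eta\,ds=d(A+v\circ\tau-v).$$

On the strip $|\eta|<\frac1{20}$, twist only the left half:

$$(X,Y,Z)=\begin{cases}\big(\tau(s,\eta),\ A+v\circ\tau-v-m\big),&s\le\frac12,\\[2pt] (s,\ \eta,\ -m),&s\ge\frac12.\end{cases}$$

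The two formulas agree near $s=\frac12$. The map $(X,Y)$ is an area-preserving immersion, and

$$dZ=Y\,dX-\eta\,ds.\tag{5}$$

For $s\le\frac16$ we have $(X,Y,Z)=(s,\eta,0)$. For $0<s<1$ we have $0<X<1$, $|Y|\le\frac13$ and $|Z|\le m+1$.

*Its double points.* Each half of the strip is embedded by $(X,Y)$. A double point therefore consists of a point $\zeta$ on the left and the point $\zeta'=\tau(\zeta)$ on the right, both in the annulus. Their angles are within $\pi/4$ of $\pi$ and of $0$, respectively. Hence $2\pi n\chi(I)\ge\pi/2$, and so $A(I)\ge\pi/64$. Since $|v|\le1/120$ at both points,

$$Z(\zeta)-Z(\zeta')=A(I)+v(\zeta')-v(\zeta)\ge\frac\pi{64}-\frac1{60}>\frac1{40}.\tag{6}$$

*Amplitudes.* After a diagonal affine change of $x$ and the dual change of $y$, assume $D=[0,1]^d$. Put

$$w(x)=\int_0^{x_1}b(t,x')\,dt,\qquad w_k(x')=w(k/n,x'),\qquad \ell(x')=(1+\|b\|_{C^1})(1+x_2).$$

For $0\le k<n$ define

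$$h_{2k}=n(w_{k+1}-w_k)+\ell,\qquad h_{2k+1}=-\ell .$$

The function $n(w_{k+1}-w_k)$ is an average of $b$ in $x_1$. Consequently $|h_j|\ge1$, $|\partial_2h_j|\ge1$ and $\|h_j\|_{C^1}\le C$.

Set $\varepsilon=1/(2n)$, $\kappa_j=h_j/(nm)$ and $u_j=\frac1n\sum_{i<j}h_i$. Then $u_{2k}=w_k$ and $u_{2k+1}=w_{k+1}+\ell/n$. Thus $|\nabla u_j-\nabla_{x'}w|\le C/n$ on the slab $j\varepsilon\le x_1\le(j+1)\varepsilon$.

*The map.* Let $|y|\le n^{-2}/30$. On slab $j$ put $s=x_1/\varepsilon-j$ and $\eta=\varepsilon y_1/\kappa_j$, so that $|\eta|\le m|y_1|/2<1/20$. Define

$$\tilde x_1=\varepsilon(j+X),\qquad\tilde x'=x',\qquad\tilde y_1=\kappa_jY/\varepsilon,\qquad\tilde y'=y'-\nabla u_j+Z\nabla\kappa_j .$$

Near the left face of the slab this is $(x,y_1,y'-\nabla u_j)$. Near the right face it is $(x,y_1,y'-\nabla u_{j+1})$. The pieces therefore join smoothly. By (5),

$$\tilde y\cdot d\tilde x=y\cdot dx+d(\kappa_jZ-u_j),$$

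so the map is symplectic.

*Injectivity.* Two points with the same image lie in the same slab and have the same $x'$ and $(X,Y)$. If their values of $(s,\eta)$ differ, (6) shows that their $y_2$-coordinates differ by at least

$$\frac{|\partial_2\kappa_j|}{40}\ge\frac9{40\pi n^2}>\frac2{30n^2},$$

which is impossible. Hence $(s,\eta)$ agrees, and then so does $y'$.

*Accuracy.* Since $\|\kappa_j\|_{C^1}\le Cn^{-2}$ and $|Z|\le Cn$, the image of $(x,y)$ is within $C/n$ of $(x,0,-\nabla_{x'}w(x))$. Let $E_n$ be this map followed by the shear $(x,y)\mapsto(x,y+\nabla w(x))$. The estimate follows from $\partial_1w=b$. For fixed $x'$, the shear acts on the $(x_1,y_1)$-plane as a diffeomorphism. The curve $s\mapsto(X,Y)(s,0)$ is immersed, which gives the last assertion. ∎

**Lemma 7.** *Let $g$ be an embedding of a neighbourhood of a closed box $D\subset\mathbb R^d$ into $\mathbb R^{2d}$. Then $g$ is a uniform limit on $D$ of Lagrangian embeddings of neighbourhoods of $D$.*

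**Proof.** For $d=1$ there is nothing to prove. For $d\ge2$ we make finitely many approximations, on decreasing closed boxes that contain $D$ in their interiors.

By (R6), we may assume that $g$ is totally real. Write $Dg=uh$ with $u$ unitary and $h$ positive Hermitian. If $\xi\in\mathbb R^d$ and $h\xi\in i\mathbb R^d$, then $\xi^\top h\xi$ is both real and imaginary, so $\xi=0$. The Lagrangian field $u(i\mathbb R^d)$ is thus transverse, and $g$ is polarizable.

Say that $g$ has *type* $k$ if it is polarizable and $g^*\omega=-d\beta$ for some $\beta=\sum_{j\le k}\beta_j\,dx_j$. We start from type $d$, and type $0$ means Lagrangian. It suffices to approximate type $k\ge1$ by type $k-1$.

Write $\beta=\beta'+\beta_k\,dx_k$ and $T(x,y)=(x,y+\beta'(x))$, so that $T^*\omega=\omega-d\beta'$. Take $W$ from Lemma 5. Take $E_n$ from Lemma 6 with $b=\beta_k$ and with coordinate $k$ in place of coordinate $1$. For large $n$,

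$$g_n=W\circ T\circ E_n(\cdot,0)$$

is an embedding within $C/n$ of $g$.

The map $E_n(\cdot,0)$ is Lagrangian and preserves $x_j$ for $j\ne k$. Writing $\tilde x$ for its position part, we obtain

$$g_n^*\omega=-d\sum_{j<k}(\beta_j\circ\tilde x)\,dx_j .$$

It remains to check that $g_n$ is polarizable. Let $V$ be the projection of $\partial_k(T\circ E_n(\cdot,0))$ to the $(x_k,y_k)$-plane. It is nonzero by Lemma 6, since $T$ fixes these two coordinates. Let $V^\perp$ be its rotation by a right angle in that plane. The vectors $V^\perp$ and $\partial_{y_j}$, $j\ne k$, span a Lagrangian plane.

Suppose that the image of $\sum\xi_j\partial_j$ under $T\circ E_n(\cdot,0)$ lies in this plane. Its $x_j$-components give $\xi_j=0$ for $j\ne k$. Then $\xi_kV$ is parallel to $V^\perp$, so $\xi_k=0$. The field is therefore transverse, and $W$ carries it to a transverse Lagrangian field along $g_n$. ∎

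**Proof of Theorem 3.** Theorem 1 gives (a)⇒(b), and Lemma 4 gives (b)⇒(c). Assume (c), put $\psi=(\mu,\nu)$, and fix a body $K\subset U$. Choose a closed box $D\subset N$ whose interior contains $\mu(K)$.

*Lagrangian image.* If $g$ is Lagrangian, it is polarizable by the field $J\operatorname{im}Dg$. Lemma 5 applies with $\beta=0$. For small $\lambda$, the map $W\circ C_\lambda\circ\psi$ embeds a neighbourhood of $K$ with factor $\lambda$, and it is within $C\lambda$ of $f$. Lemmas 1 and 3 give assertion 1.

*Arbitrary image.* Given $\delta>0$, Lemma 7 provides a Lagrangian embedding within $\delta$ of $g$ on $D$. The preceding construction, applied to it, gives $\limsup_{\lambda\to0}\Delta_\lambda(f;K)\le\delta$. Hence $\Delta_\lambda(f;K)\to0$, which proves (c)⇒(a).

*Lower bound.* If $\mathcal L_f\not\equiv0$ on $K$, it is nonzero at an interior point. Lemma 3 gives assertion 2.

*Upper bounds.* If $g$ is affine, apply Corollary 1 to the linear part of $(x,y)\mapsto g(x)$ on a ball containing $\psi(K)$. Translate the approximants and precompose them with $\psi$. The error is at most $C\sqrt\lambda$.

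If $d=2$ and $g$ is polarizable, integration in $x_2$ gives $g^*\omega=-d(b\,dx_1)$ for a smooth $b$. Take $W$ from Lemma 5 and $E_n$ from Lemma 6. Let $R>0$ bound $|\nu|$ near $K$, and let $n$ be the largest integer with $\lambda R\le cn^{-2}$. Then $n\asymp\lambda^{-1/2}$. For small $\lambda$, the map

$$W\circ E_n\circ C_\lambda\circ\psi$$

embeds a neighbourhood of $K$ with factor $\lambda$, and it is within $C/n\le C\sqrt\lambda$ of $f$. In both cases Lemma 1 gives assertion 3. ∎

**Proof of Corollary 2.** Put $\mu=qe^{-\bar p}$ and $\nu=e^p$. Then $\operatorname{Re}(\bar\mu\,d\nu)=\operatorname{Re}(\bar q\,dp)$, so $\psi=(\mu,\nu)$ is a symplectic immersion. In particular $\mathcal P_f=0$. The image of $f$ is a Lagrangian plane, so $\mathcal L_f=0$.

On the slab, $\mu$ is a submersion onto $\mathbb R^2$, and each fibre is a graph over the strip $\{|p_2|<a\}$. Thus $f$ is a collapse. The map $\psi$ is injective exactly when $e^p$ is injective on this strip, that is, when $a\le\pi$. Lemma 4 and Theorem 3 complete the proof. ∎
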